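\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}

\title{Short Proofs for Conditional Divergence Matching\\ via Two Vanishing Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning the likelihood of a continuous flow requires a training signal for the divergence of its velocity. OuYang et al.\ (2026) gave a derivative-free regression target for this purpose. They proved that it is exact for the true velocity, and bounded the Hellinger and observable errors of an approximate one. We give simpler proofs of both results, with the same constants and no additional hypotheses. Exactness follows by differentiating the statement that the flow matching residual has conditional mean zero. This covers the scalar and vectorized objectives together, with no marginal score, time score or change of variables. The dimension-free inequality behind the error bound follows from one application of the divergence theorem, in place of a conjugation by the square root of the density and Fourier analysis. The proofs are self-contained and use only calculus and standard facts about integration.
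\end{abstract}

\section{Introduction}

A Boltzmann generator reweights its samples, so it has to know their density \citep{noe2019}. For a continuous flow, the log-density is obtained by integrating the divergence of the velocity along a trajectory \citep{chen2018}. Likelihood flow maps \citep{ai2026} train a network to predict this integral, with the trace estimator of \citet{hutchinson1990} as supervision. The SCALLOP method of \citet{ouyang2026} uses instead a target that contains no derivative of the velocity. The resulting objective is called \emph{conditional divergence matching} (CDM).

The theory of that method has two parts. The first, given in its two main propositions, says that for the true velocity the scalar and vectorized CDM losses agree with direct divergence matching up to constants. The second, its theorem on the \emph{observable error of the teacher flow}, bounds the error when the velocity comes from an imperfect teacher. We prove both parts, including every estimate they depend on.

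\paragraph{Existing Proofs and Their Ingredients.}
\citet{ouyang2026} derive the scalar objective from the instantaneous change-of-variables formula and from posterior formulas for the space and time scores \citep{vincent2011,yu2025}. That derivation sees only the trace of the Jacobian, as does the related one of \citet{huang2025}. For the vectorized objective, \citet{ouyang2026} differentiate the posterior. This produces a target containing the marginal score, which they remove by two mean-zero corrections. They also give a derivation from the second-order Tweedie formula \citep{meng2021}.

The central step of their error theorem is an $L^2(p)$ bound on $p^{-1}\nabla\cdot(p\delta)$, where $\delta$ is the velocity error. Estimating the divergence pointwise by the Frobenius norm of the Jacobian loses a factor $\sqrt d$. To avoid this, they show that $\sqrt p\,\delta$ belongs to $H^1$, apply Plancherel's theorem to it, and convert the result back to weighted norms.

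\paragraph{Contributions.}
Each of our two arguments starts from an integral that equals zero.
\begin{itemize}[leftmargin=*]
\item The flow matching residual integrates to zero against the posterior. One partial derivative of this statement is one coordinate of the CDM identity (Lemma~\ref{lem:residual}). This proves both exactness results (Proposition~\ref{prop:cdm}).
\item The divergence of a compactly supported field integrates to zero. For one field quadratic in $\delta$, this gives an inequality of the form $\eta^2-A^2\le C(\eta+A)$. Dividing by $\eta+A$ is the required dimension-free bound (Lemma~\ref{lem:stein}).
\item We deduce the full error theorem, including the endpoint $t=1$ (Theorem~\ref{thm:main}). A single argument gives both score moment bounds, and the original boundary hypothesis on the data density is not needed.
\end{itemize}
The final integration in time follows \citet{benhamu2022} and \citet{ouyang2026}. Appendix~\ref{app:related} gives the origin of each ingredient.

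\section{Background}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\odot$ for the coordinatewise product. The Jacobian of a field $u$ on $\R^d$ is $(\nabla u)_{ij}=\partial_ju_i$, and $\nabla\odot u=(\partial_iu_i)_{i\le d}$ is its diagonal.

\paragraph{Interpolants and Teachers.}
Let $x_0\sim p_0=\mathcal N(0,I)$ and $x_1\sim p_1$ be independent. Following \citet{lipman2023} and \citet{albergo2025}, set
\begin{equation}
x_t=\alpha_tx_1+\gamma_tx_0,\qquad
\dot x_t=\dot\alpha_tx_1+\dot\gamma_tx_0,\qquad
v_t^*(x)=\E[\dot x_t\mid x_t=x].
\end{equation}
The schedules are differentiable, satisfy $\alpha_0=\gamma_1=0$ and $\alpha_1=\gamma_0=1$, and are positive on $(0,1)$. Let $p_t$ be the law of $x_t$. For $t<1$ it has a smooth positive density, and conditioning on $x_t=x$ means integrating against the posterior of $x_1$ given by Bayes' rule.

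A \emph{teacher} is a velocity field $v_t$ that is $C^1$ in space. Its error and the weighted divergence of that error are
\begin{equation}
\delta_t=v_t-v_t^*,\qquad
\mathcal E_t=p_t^{-1}\nabla\cdot(p_t\delta_t)=\nabla\cdot\delta_t+g_t\cdot\delta_t,
\qquad\text{where } g_t=\nabla\log p_t .
\end{equation}

\paragraph{Divergence Matching Objectives.}
Fix $t<1$. The vectorized CDM target is
\begin{equation}\label{eq:target}
Y_t=-\frac{x_0}{\gamma_t}\odot\bigl(v_t(x_t)-\dot x_t\bigr)-\frac{\dot\gamma_t}{\gamma_t}\mathbf 1_d .
\end{equation}
Let $\epsilon$ be independent of $(x_0,x_1)$, with $\E[\epsilon\epsilon^\top]=I$. For a predictor $D_\theta$ with values in $\R^d$, the direct, Hutchinson and conditional losses are
\begin{align}
\mathcal L_{\mathrm{DM\text{-}v}}(\theta)&=\E\bigl|D_\theta(x_t)+\nabla\odot v_t(x_t)\bigr|^2,\\
\mathcal L_{\mathrm{HDM\text{-}v}}(\theta)&=\E\bigl|D_\theta(x_t)+\epsilon\odot\bigl(\nabla v_t(x_t)\epsilon\bigr)\bigr|^2,\\
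\mathcal L_{\mathrm{CDM\text{-}v}}(\theta)&=\E\bigl|D_\theta(x_t)-Y_t\bigr|^2 .
\end{align}
The scalar losses $\mathcal L_{\mathrm{DM}}$, $\mathcal L_{\mathrm{HDM}}$ and $\mathcal L_{\mathrm{CDM}}$ use a scalar predictor and replace each target by the sum of its coordinates. The choice $\alpha_t=t$, $\gamma_t=1-t$ gives the objectives of \citet{ouyang2026}.

\section{Guarantees for Conditional Divergence Matching}

We state the results here and prove them in Appendix~\ref{app:proofs}.

\subsection{Why Is the Conditional Target Exact?}

Multiply the residual $v_t-\dot x_t$ by the Gaussian density of $x_t$ given $x_1$, and differentiate in space. The product rule gives three terms. One is the derivative of $v_t$, and the other two are the two terms of \eqref{eq:target}. Averaging over $x_1$ yields the following identity.

\begin{lemma}[Derivative of the residual]\label{lem:residual}
For $t\in[0,1)$, the field $v_t^*$ is $C^1$, and every teacher satisfies
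\begin{equation}\label{eq:residual}
\E[Y_t\mid x_t=x]=-\nabla\odot v_t(x)+\frac{\nabla\odot(p_t\delta_t)(x)}{p_t(x)} .
\end{equation}
\end{lemma}

The last term vanishes for the true velocity.

\begin{proposition}[Scalar and vectorized divergence matching; \citealp{ouyang2026}]\label{prop:cdm}
Let $v_t=v_t^*$ and $t\in[0,1)$. Whenever they are finite, $\mathcal L_{\mathrm{CDM\text{-}v}}$ and $\mathcal L_{\mathrm{HDM\text{-}v}}$ differ from $\mathcal L_{\mathrm{DM\text{-}v}}$ by constants that do not depend on $\theta$. They therefore share its gradients and minimizers. The same holds for the scalar losses. If some $D_\theta$ equals $-\nabla\odot v_t$, then every minimizer $\theta^*$ of $\mathcal L_{\mathrm{DM\text{-}v}}$ satisfies, almost everywhere,
\[
D_{\theta^*}=-\nabla\odot v_t,\qquad \mathbf 1_d\cdot D_{\theta^*}=-\nabla\cdot v_t .
\]
\end{proposition}

\subsection{Error of an Approximate Teacher}

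Let $X_t$ solve $\dot X_t=v_t(X_t)$ with $X_0\sim p_0$, and let $p_t^v$ be its density. Define the operator $\mathcal D_t=\Delta+g_t\cdot\nabla$, acting on each coordinate of a field, and put
\begin{gather*}
e_t=\|\delta_t\|_{L^2(p_t)},\qquad
B_t=\|\delta_t\|_\infty,\qquad
S_t=\|\mathcal D_t\delta_t\|_{L^2(p_t)},\\
\eta_t=\|\mathcal E_t\|_{L^2(p_t)},\qquad
J_4(\rho)=\E_\rho|\nabla\log\rho|^4 .
\end{gather*}
The hypotheses below are taken from \citet{ouyang2026}.

\begin{assumption}[Flow regularity]\label{ass:flow}
The teacher generates a global flow of diffeomorphisms on $[0,1]$. The densities $p_t$ and $p_t^v$ are positive. The densities and fields are regular enough that the continuity equations
\[
\partial_tp_t+\nabla\cdot(p_tv_t^*)=0,\qquad \partial_tp_t^v+\nabla\cdot(p_t^vv_t)=0
\]
hold pointwise and can be integrated along the teacher's trajectories by the chain rule.
\end{assumption}

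\begin{assumption}[Moments]\label{ass:moments}
The density $p_1$ is $C^1$ and $J_4(p_1)<\infty$. For every $t\in[0,1]$, the coordinates of $\delta_t$ are in the domain of $\mathcal D_t$, the numbers $B_t$ and $S_t$ are finite, and
\begin{equation}\label{eq:ibp}
\E_{p_t}|\nabla\delta_t|^2=-\E_{p_t}[\delta_t\cdot\mathcal D_t\delta_t].
\end{equation}
\end{assumption}

Reading a fraction with denominator zero as $+\infty$, define
\begin{equation}
G_t=\min\biggl\{\frac{\sqrt{d(d+2)}}{\gamma_t^2},\ \frac{\sqrt{J_4(p_1)}}{\alpha_t^2}\biggr\},
\qquad
K_t=\sqrt{e_t}\,\bigl(\sqrt{S_t}+\sqrt{B_tG_t}\bigr).
\end{equation}
For an observable $h:\R^d\to\R^k$, let $H_t=\E_{p_t}h$ and $\tilde H_t=\E_{p_t^v}h$.

\begin{theorem}[Hellinger and observable error; \citealp{ouyang2026}]\label{thm:main}
Let Assumptions~\ref{ass:flow} and~\ref{ass:moments} hold, and let $t\in[0,1]$ satisfy $\int_0^tK_s\,\dd s<\infty$. Then
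\begin{equation}\label{eq:hellinger}
\bigl\|\sqrt{p_t}-\sqrt{p_t^v}\bigr\|_{L^2(\dd x)}
\le\frac12\int_0^t\eta_s\,\dd s\le\frac12\int_0^tK_s\,\dd s .
\end{equation}
If $\sigma_{h,t}=\|h-H_t\|_{L^2(p_t)}$ and $M_t^*=\|p_t^v/p_t\|_\infty$ are finite, then
\begin{equation}\label{eq:variance}
|H_t-\tilde H_t|\le\frac12\,\sigma_{h,t}\bigl(1+\sqrt{M_t^*}\bigr)\int_0^tK_s\,\dd s .
\end{equation}
If $h$ is bounded, then, whatever the value of $M_t^*$,
\begin{equation}\label{eq:bounded}
|H_t-\tilde H_t|\le\|h\|_\infty\int_0^tK_s\,\dd s .
\end{equation}
\end{theorem}

\begin{remark}
\citet{ouyang2026} introduce $\tilde H_t$ as the importance-weighted mean $\E_{p_t^v}[(p_t/\tilde p_t^v)h]$. Here $\log\tilde p_t^v(X_t)=\log p_0(X_0)+\int_0^tm_s(X_s)\,\dd s$, with the ideal likelihood head $m_s=\partial_s\log p_s+g_s\cdot v_s$. As they note, the chain rule gives $\tilde p_t^v=p_t$, so the two definitions agree. By the continuity equation, $m_s=-\nabla\cdot v_s+\mathcal E_s$, which is the sum of the coordinates of \eqref{eq:residual}.
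\end{remark}

The main work in Theorem~\ref{thm:main} is the inequality $\eta_s\le K_s$. It comes from the following statement about a single density, which is implicit in the Fourier argument of \citet{ouyang2026}.

\begin{lemma}[Weighted divergence]\label{lem:stein}
Let $p$ be a positive $C^1$ probability density on $\R^d$. Write $g=\nabla\log p$, $\T u=\nabla\cdot u+g\cdot u$, and $\|\cdot\|_r$ for the norm of $L^r(p)$. If $u$ is a $C^1$ field and the three norms on the right are finite, then
\begin{equation}\label{eq:stein}
\|\T u\|_2\le\|\nabla u\|_2+\|g\|_4\,\|u\|_4 .
\end{equation}
\end{lemma}

\section{Discussion}

Exactness of CDM is a statement about one fixed time. It uses only that $v_t^*$ is a conditional mean, and not that it transports $p_t$. This is why it holds in each coordinate, although the continuity equation controls only their sum. In the error bound, the factor $\sqrt d$ disappears because mixed partial derivatives commute. That fact can be used directly under the weight $p_t$, so no passage to an unweighted space is needed.

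\paragraph{Limitations.}
We simplify the proofs and leave the bounds unchanged. Like the original theorem, Theorem~\ref{thm:main} concerns population quantities and the continuous-time teacher. It says nothing about Monte Carlo error or distillation into a few steps.

\begin{thebibliography}{99}

\bibitem[Ai et~al.(2026)]{ai2026}
X.~Ai, Y.~He, A.~Gu, R.~Salakhutdinov, J.~Z. Kolter, N.~M. Boffi, and M.~Simchowitz.
Joint distillation for fast likelihood evaluation and sampling in flow-based models.
In \emph{ICLR}, 2026.

\bibitem[Albergo et~al.(2025)]{albergo2025}
M.~Albergo, N.~M. Boffi, and E.~Vanden-Eijnden.
Stochastic interpolants: A unifying framework for flows and diffusions.
\emph{Journal of Machine Learning Research}, 26(209):1--80, 2025.

\bibitem[Bellec and Zhang(2021)]{bellec2021}
P.~C. Bellec and C.-H. Zhang.
Second-order Stein: SURE for SURE and other applications in high-dimensional inference.
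\emph{Annals of Statistics}, 49(4), 2021. arXiv:1811.04121.

\bibitem[Ben-Hamu et~al.(2022)]{benhamu2022}
H.~Ben-Hamu, S.~Cohen, J.~Bose, B.~Amos, A.~Grover, M.~Nickel, R.~T.~Q. Chen, and Y.~Lipman.
Matching normalizing flows and probability paths on manifolds.
In \emph{ICML}, 2022. arXiv:2207.04711.

\bibitem[Blachman(1965)]{blachman1965}
N.~M. Blachman.
The convolution inequality for entropy powers.
\emph{IEEE Transactions on Information Theory}, 11(2):267--271, 1965.

\bibitem[Chen et~al.(2018)]{chen2018}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud.
Neural ordinary differential equations.
In \emph{NeurIPS}, 2018.

\bibitem[De~Bortoli et~al.(2024)]{debortoli2024}
V.~De~Bortoli, M.~Hutchinson, P.~Wirnsberger, and A.~Doucet.
Target score matching.
arXiv:2402.08667, 2024.

\bibitem[Dytso et~al.(2021)]{dytso2021}
A.~Dytso, H.~V. Poor, and S.~Shamai.
A general derivative identity for the conditional mean estimator in Gaussian noise and some applications.
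arXiv:2104.01883, 2021.

\bibitem[Godambe(1960)]{godambe1960}
V.~P. Godambe.
An optimum property of regular maximum likelihood estimation.
\emph{Annals of Mathematical Statistics}, 31:1208--1211, 1960.

\bibitem[Hatsell and Nolte(1971)]{hatsell1971}
C.~Hatsell and L.~Nolte.
Some geometric properties of the likelihood ratio.
\emph{IEEE Transactions on Information Theory}, 17(5):616--618, 1971.

\bibitem[Huang et~al.(2025)]{huang2025}
Y.~Huang, T.~Transue, S.-H. Wang, W.~Feldman, H.~Zhang, and B.~Wang.
Improving flow matching by aligning flow divergence.
In \emph{ICML}, 2025. arXiv:2602.00869.

\bibitem[Hutchinson(1990)]{hutchinson1990}
M.~F. Hutchinson.
A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines.
\emph{Communications in Statistics -- Simulation and Computation}, 19(2):433--450, 1990.

\bibitem[Jagwani et~al.(2026)]{jagwani2026}
G.~Jagwani, S.~Thorp, S.~Deger, and H.~Peiris.
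StAD: Stein amortized divergence for fast likelihoods with diffusion and flow.
arXiv:2605.16486, 2026.

\bibitem[Lipman et~al.(2023)]{lipman2023}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le.
Flow matching for generative modeling.
In \emph{ICLR}, 2023.

\bibitem[Meng et~al.(2021)]{meng2021}
C.~Meng, Y.~Song, W.~Li, and S.~Ermon.
Estimating high order gradients of the data distribution by denoising.
In \emph{NeurIPS}, 2021.

\bibitem[No\'e et~al.(2019)]{noe2019}
F.~No\'e, S.~Olsson, J.~K\"ohler, and H.~Wu.
Boltzmann generators: Sampling equilibrium states of many-body systems with deep learning.
\emph{Science}, 365(6457):eaaw1147, 2019.

\bibitem[OuYang et~al.(2026)]{ouyang2026}
R.~OuYang, H.~Yu, X.~Ai, Y.~He, N.~M. Boffi, P.~Ravikumar, J.~M. Hern\'andez-Lobato, M.~Simchowitz, B.~K. Miller, and O.~Chehab.
Few-step Boltzmann generators via scalable likelihood flow maps.
arXiv:2606.29110, 2026.

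\bibitem[Stam(1959)]{stam1959}
A.~J. Stam.
Some inequalities satisfied by the quantities of information of Fisher and Shannon.
\emph{Information and Control}, 2(2):101--112, 1959.

\bibitem[Vincent(2011)]{vincent2011}
P.~Vincent.
A connection between score matching and denoising autoencoders.
\emph{Neural Computation}, 23(7):1661--1674, 2011.

\bibitem[Yano(1952)]{yano1952}
K.~Yano.
On harmonic and Killing vector fields.
\emph{Annals of Mathematics}, 55(1):38--45, 1952.

\bibitem[Yu et~al.(2025)]{yu2025}
H.~Yu, A.~Klami, A.~Hyv\"arinen, A.~Korba, and O.~Chehab.
Density ratio estimation with conditional probability paths.
In \emph{ICML}, 2025.

\end{thebibliography}

\appendix

\section{Exactness and Error Bounds: Proofs}\label{app:proofs}

\paragraph{Outline of the proof.}
Section~\ref{app:exact} proves exactness. Sections~\ref{app:local} and~\ref{app:global} prove Theorem~\ref{thm:main} and are independent of it: the first shows $\eta_t\le K_t$, and the second integrates in time.

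\subsection{Derivation through the Residual}\label{app:exact}

\begin{proof}[Proof of Lemma~\ref{lem:residual}]
Drop the index $t$ and let $q=\mathcal N(x;\alpha x_1,\gamma^2I)$. Regard $x_0=(x-\alpha x_1)/\gamma$ and $\dot x=\dot\alpha x_1+\dot\gamma x_0$ as functions of $(x,x_1)$. By the definition of $v^*$,
\[
p(x)\,\delta_i(x)=\int\bigl(v_i(x)-\dot x_i\bigr)\,q\;p_1(\dd x_1).
\]
Apply $\partial_i$, the derivative in the $i$th coordinate of $x$. Since $\partial_i\dot x_i=\dot\gamma/\gamma$ and $\partial_iq=-(x_0)_i\,q/\gamma$,
\[
\partial_i(p\,\delta_i)(x)=\int\bigl(\partial_iv_i(x)+Y_i\bigr)\,q\;p_1(\dd x_1).
\]
Dividing by $p(x)$ gives \eqref{eq:residual}.

It remains to justify differentiating under the integral. The functions $q$ and $\dot x\,q$ and their $x$-derivatives are polynomials in $(x,x_1)$ times $q$. For $t>0$ they are bounded uniformly in $x_1$ when $x$ ranges over a compact set. For $t=0$ they are dominated on such a set by a multiple of $1+|\dot\alpha_0x_1|$, which is integrable whenever $v_0^*$ is defined. The same bounds show that $p$ and $pv^*$, and hence $v^*$, are $C^1$.
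\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cdm}]
Both random targets have conditional mean $-\nabla\odot v_t(x_t)$ given $x_t$. For $Y_t$ this is Lemma~\ref{lem:residual} with $\delta_t=0$. For the Hutchinson target it follows from $\E[\epsilon\epsilon^\top]=I$. Their coordinate sums therefore have conditional mean $-\nabla\cdot v_t(x_t)$.

For any target $Z$ with conditional mean $m(x_t)$ and finite loss, orthogonal projection of $D_\theta(x_t)-Z$ onto the functions of $x_t$ gives
\[
\E|D_\theta(x_t)-Z|^2=\E|D_\theta(x_t)-m(x_t)|^2+\E|Z-m(x_t)|^2 .
\]
The first term on the right is the direct loss, and the second does not involve $\theta$. If the family contains $m$, the direct loss has minimum zero, so every minimizer equals $m$ almost everywhere.
\end{proof}

\subsection{Error at a Fixed Time}\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Put $\eta=\|\T u\|_2$, $A=\|\nabla u\|_2$ and $C=\|g\|_4\|u\|_4$. Suppose first that $u$ is smooth with compact support, and let
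\[
J=\nabla u,\qquad W=(\nabla\cdot u)\,u-Ju .
\]
Both terms of $W$ contribute the same second-order term $u\cdot\nabla(\nabla\cdot u)$ to the divergence, so $\nabla\cdot W=(\nabla\cdot u)^2-\tr(J^2)$. By the divergence theorem,
\begin{equation}\label{eq:key}
0=\int\nabla\cdot(pW)\,\dd x=\E_p\bigl[(\nabla\cdot u)\,\T u-\tr(J^2)-g\cdot Ju\bigr].
\end{equation}
Substitute $\nabla\cdot u=\T u-g\cdot u$. Then $\tr(J^2)\le|J|^2$ and H\"older's inequality give
\[
\eta^2-A^2\le\E_p\bigl[(g\cdot u)\,\T u+g\cdot Ju\bigr]\le C(\eta+A).
\]
Dividing by $\eta+A$ gives $\eta\le A+C$. If $\eta+A=0$, there is nothing to prove.

For general $u$, both sides of \eqref{eq:stein} are continuous in the norm $\|u\|_4+\|\nabla u\|_2$, because $\|\T u\|_2\le\sqrt d\,A+C$. It therefore suffices to approximate $u$ in this norm by smooth compactly supported fields. Take $\chi\in C_c^\infty$ equal to $1$ near the origin. Then $\chi(\cdot/n)u\to u$ by dominated convergence, since the extra term in the Jacobian has norm $O(\|u\|_2/n)$. Mollifying $\chi(\cdot/n)u$ approximates it and its Jacobian uniformly.
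\end{proof}

\begin{lemma}[Local error]\label{lem:local}
Under Assumptions~\ref{ass:flow} and~\ref{ass:moments}, $\eta_t\le K_t$ for all $t\in[0,1]$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:stein} with $p=p_t$ and $u=\delta_t$, it is enough to show
\[
\|\nabla\delta_t\|_2^2\le e_tS_t,\qquad
\|\delta_t\|_4^2\le e_tB_t,\qquad
\|g_t\|_4^2\le G_t .
\]
The first is Cauchy--Schwarz in \eqref{eq:ibp}. The second follows from $|\delta_t|^4\le B_t^2|\delta_t|^2$.

For the third, let $(a,U,\rho)$ be either $(\gamma_t,x_0,p_0)$ or $(\alpha_t,x_1,p_1)$, with $a>0$. Then $x_t$ is $aU$ plus an independent vector. For $f\in C_c^\infty$, integrate by parts first in $U$ and then in $x_t$:
\[
\E\bigl[f(x_t)\nabla\log\rho(U)\bigr]=-a\,\E\bigl[\nabla f(x_t)\bigr]=a\,\E\bigl[f(x_t)g_t(x_t)\bigr].
\]
Thus $a\,g_t(x_t)=\E[\nabla\log\rho(U)\mid x_t]$, and Jensen's inequality gives $\|g_t\|_4^2\le\sqrt{J_4(\rho)}/a^2$. Since $J_4(p_0)=\E|x_0|^4=d(d+2)$, the smaller of these bounds is $G_t$.
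\end{proof}

\subsection{Error along the Teacher Flow}\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the chain rule and the two continuity equations,
\[
\frac{\dd}{\dd s}\log p_s(X_s)=(\mathcal E_s-\nabla\cdot v_s)(X_s),\qquad
\frac{\dd}{\dd s}\log p_s^v(X_s)=-\nabla\cdot v_s(X_s).
\]
Hence $r_s=\sqrt{p_s(X_s)/p_s^v(X_s)}$ satisfies $r_0=1$ and $\dot r_s=\frac12\mathcal E_s(X_s)\,r_s$. Since $X_s\sim p_s^v$, we have $\E[r_s^2f(X_s)]=\E_{p_s}f$ for every nonnegative or $p_s$-integrable $f$. In particular, $\E\dot r_s^2=\eta_s^2/4$. Minkowski's integral inequality gives
\[
\bigl\|\sqrt{p_t}-\sqrt{p_t^v}\bigr\|_{L^2(\dd x)}=\|r_t-1\|_{L^2}
\le\int_0^t\|\dot r_s\|_{L^2}\,\dd s=\frac12\int_0^t\eta_s\,\dd s .
\]
Together with Lemma~\ref{lem:local}, this proves \eqref{eq:hellinger}.

For any $c\in\R^k$, Cauchy--Schwarz and the triangle inequality give
\begin{align*}
|H_t-\tilde H_t|
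&=\bigl|\E\bigl[(r_t-1)(r_t+1)\bigl(h(X_t)-c\bigr)\bigr]\bigr|\\
&\le\|r_t-1\|_{L^2}\bigl(\|h-c\|_{L^2(p_t)}+\|h-c\|_{L^2(p_t^v)}\bigr).
\end{align*}
For $c=H_t$, the last factor is at most $\sigma_{h,t}(1+\sqrt{M_t^*})$, which proves \eqref{eq:variance}. For $c=0$, it is at most $2\|h\|_\infty$, which proves \eqref{eq:bounded}.
\end{proof}

\section{Further Discussion of Related Work}\label{app:related}

\paragraph{Derivatives of Conditional Means.}
Differentiating a mean-zero identity is a classical device for estimating equations \citep{godambe1960}. For the true velocity, Lemma~\ref{lem:residual} is a form of the identity of \citet{hatsell1971} between the Jacobian of a posterior mean and the posterior covariance; see \citet{dytso2021} for generalizations. The closest computation in flow matching is that of \citet{huang2025}. Using the marginal and conditional continuity equations, they write $\nabla\cdot(p_tv_t^*)$ as an average of conditional divergences, which amounts to the sum of the coordinates of \eqref{eq:residual}. Our proof differentiates the unnormalized residual in space. It reaches each coordinate of the CDM target directly, with no marginal score to eliminate.

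\paragraph{Second Moments of Stein Operators.}
The map $\T$ is the Langevin--Stein operator, which \citet{jagwani2026} use in a different objective for learning divergences. The field $W$ is familiar from the integral formula of \citet{yano1952}. Its weighted counterpart is the identity
\[
\E_p(\T u)^2=\E_p\bigl[\tr(J^2)-u^\top(\nabla^2\log p)\,u\bigr];
\]
see \citet[Section~2.4]{bellec2021}. That identity contains the Hessian of $\log p$, which for $p_1$ need not exist. Equation~\eqref{eq:key} is the same kind of computation, stopped before the score is differentiated. Our observation is that this earlier form already gives the constants of \citet{ouyang2026}, by factoring a difference of squares.

\paragraph{Score Moments and Stability of Flows.}
The three moment bounds in Lemma~\ref{lem:local} are those of \citet{ouyang2026}. The formula for the score of an independent sum goes back to \citet{stam1959} and \citet{blachman1965}. It contains both Tweedie's formula and the target score identity \citep{debortoli2024}. Proving it against compactly supported functions is what removes the boundary hypothesis on $p_1$.

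\citet{benhamu2022} follow powers of the density ratio along the learned flow. In our notation, they bound the square of the left side of \eqref{eq:hellinger} by $(\int_0^1\eta_s^2\,\dd s)^{1/2}$. They and \citet{huang2025} also bound total variation by the $L^1$ norm of $\mathcal E_s$. Section~\ref{app:global} is the Minkowski argument of \citet{ouyang2026}, written with that density ratio in place of Jacobian determinants.

\end{document}
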